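# THE ASYMPTOTIC BEHAVIOR OF LEAST SQUARES ESTIMATES UNDER CONVEXITY OF ANY ORDER

Claude

*Autonomous unpublished manuscript*

A function is $k$-convex if its $k$th derivative is a nonnegative measure. For $k=1$, Wright determined how the flatness of a regression function at a point governs the limiting distribution of its least squares estimator there. We prove the corresponding theorem for every $k\ge2$. Suppose that, on both sides of an interior point, the regression function departs from a polynomial of degree less than $k$ like the $\alpha$th power of the distance, with $\alpha>k-1$. Suppose also that the $r$ errors are independent with uniformly integrable squares, and that the design approaches, fast enough, one with positive density. Then the errors in the derivatives of orders $j=0,\dots,k-1$, multiplied by $r^{(\alpha-j)/(2\alpha+1)}$, have an absolutely continuous joint limiting distribution. The power law may be replaced by a doubling type of condition, with convergence along subsequences. The proof also gives the limiting distributions of the maximum likelihood and least squares estimators of a bounded $k$-monotone density. For general $k$ these had been derived only for $\alpha=k$, and only from a conjecture on spline interpolation.

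*AMS subject classifications.* Primary 62E20; secondary 62G05, 62G08.

*Key words and phrases.* Convex regression, $k$-monotone functions, limiting distributions, rates of convergence, gap problem, Wiener process.

## 1. Introduction.

Brunk (1970) found the limiting distribution of the least squares estimator of a nondecreasing regression function at a point of positive slope. Wright (1981) showed that if the function grows like the $\alpha$th power of the distance from the point, then the error has order $r^{-\alpha/(2\alpha+1)}$, and he identified the limit. Leurgans (1982), Cator (2011) and Mallick, Sarkar and Kuchibhotla (2023) have extended this theory.

Much less is known when the sign restriction is placed on the $k$th derivative, as in Mammen (1991). For $k=2$, Groeneboom, Jongbloed and Wellner (2001a, b) obtained the limit at a point of positive curvature. Points at which the first nonvanishing derivative of order at least two has a higher, even, order were treated by Balabdaoui, Rufibach and Wellner (2009) for log-concave densities and by Ghosal and Sen (2017) for convex regression. Chen and Wellner (2016) considered linear stretches. For general $k$, Balabdaoui and Wellner (2007) studied the analogous density problem at a point where the $k$th derivative is not zero. They isolated the difficulty, which is to bound the distance between neighboring knots of the estimator, and called it the gap problem. Their solution of it, their construction of the limiting process and their limit theorem all rest on a conjecture about Hermite interpolation by splines. We know of no unconditional pointwise limit theorem for general $k$, in either regression or density estimation.

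In this paper we prove Wright's theorem for all $k\ge2$ and all real $\alpha>k-1$, with weights, unequal variances and a design condition like his. It is derived from a result which needs no power law. As long as the $k$th derivative leaves no relatively large holes near the point, its rescaled limits determine the rescaled limits of the estimator. We construct the limiting process, show that it is unique, and obtain the limiting distribution of the neighboring knots. The same proof applies to the two density estimators of Balabdaoui and Wellner, without their conjecture.

Wright localized the estimator by means of the max-min formula, which is not available here. We use the following observation instead. If, at all scales above a given one, the error is small compared with the bending of the regression function, then the estimator has many knots at those scales. An energy inequality then shows that, in the absence of noise, the error is zero. Thus the largest scale at which the error is not relatively small must be one at which the noise is felt. Combining a rescaling with a theorem of Liouville type in this way is familiar in elliptic regularity theory (cf. Avellaneda and Lin (1987) and Simon (1997)).

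## 2. Asymptotic distribution of the estimator.

Fix an integer $k\ge2$ and an open interval $I$. A function $f$ on $I$ is *$k$-convex* if $f^{(k-2)}$ exists and is convex. Equivalently, $f$ is continuous and its distributional derivative $f^{(k)}$ is a nonnegative measure. The points in the support of $f^{(k)}$ are the *knots* of $f$, and $f^{(k-1)}$ denotes the derivative from the right. All measures are finite on compact sets.

Let $\theta$ be $k$-convex. For each $r$, let $x_{r1}\le\dots\le x_{rr}$ be points of $I$ with empirical distribution function $F_r$, and let $Y_{ri}=\theta(x_{ri})+\xi_{ri}$. Given a positive weight function $w$, the estimator $\hat\theta_r$ is any measurable choice of a $k$-convex function $f$ which minimizes

$$\sum_{i=1}^r w(x_{ri})\{Y_{ri}-f(x_{ri})\}^2. \tag{1}$$

(Minimizers exist; see Section 3.)

Fix $x_0\in I$ and set $\mu=\theta^{(k)}$ and $m(s)=\mu((x_0-s,x_0+s))$. Our assumption on the behavior of $\theta$ at $x_0$ is that $m(s)>0$ for all small $s>0$ and

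$$\liminf_{s\downarrow0}\ \mu(x_0+sJ)/m(s)>0\quad\text{for every interval } J\subset[-1,1]\text{ of positive length.} \tag{2}$$

This holds under the power law (6) below. It also holds whenever $\mu$ is a nonzero doubling measure near $x_0$, even a singular one. By (2), $m(2s)/m(s)$ is bounded for small $s$. So we may, and do, choose $h_r\to0$ such that

$$r\,h_r^{2k-1}m(h_r)^2\quad\text{is bounded away from }0\text{ and }\infty. \tag{3}$$

The remaining assumptions are these.

**(A1)** For each $r$ the $\xi_{ri}$ are independent, with means zero and variances $\sigma^2(x_{ri})$. The family of all the $\xi_{ri}^2$ is uniformly integrable.

**(A2)** The function $w$ is bounded away from $0$ and $\infty$, both $w$ and $\sigma$ are continuous at $x_0$, $\sigma(x_0)>0$, and $r^{-1}\sum_i\theta(x_{ri})^2$ is bounded.

**(A3)** $\sup_x|F_r(x)-F(x)|=o(h_r)$, where the distribution function $F$ has a continuous, positive derivative near $x_0$.

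Set $\tau^2=\sigma^2(x_0)/F'(x_0)$ and $b_r=\tau(rh_r)^{-1/2}$. The rescaled error and the rescaled $k$th derivative are

$$e_r(t)=b_r^{-1}(\hat\theta_r-\theta)(x_0+h_rt),\qquad \nu_r(S)=b_r^{-1}h_r^{k-1}\mu(x_0+h_rS).$$

Let $v_r^-\le x_0\le v_r^+$ be the knots of $\hat\theta_r$ nearest to $x_0$ on the two sides. They will be seen to exist with probability tending to one.

We next describe the limit. For a function $f$ and a measure $\nu$, write

$$\|f\|_R=\sup_{|t|\le R}|f(t)|,\qquad m_\nu(R)=\nu((-R,R)),\qquad a_\nu(R)=R^{k-1}m_\nu(R).$$

Given a function $c:(0,1]\to(0,1]$, let $\mathcal S(c)$ consist of the nonzero measures $\nu$ on $\mathbb R$ such that, for all $R>0$ and $\gamma\in(0,1]$,

$$\nu(J)\ge c(\gamma)\,m_\nu(R)\quad\text{for all closed intervals }J\subset[-R,R]\text{ of length }\gamma R. \tag{4}$$

We call $\nu$ *spread* if it belongs to some $\mathcal S(c)$. A spread measure charges every open interval. It has no atom at zero, as is seen by taking $J=[R/2,R]$ and letting $R\to0$. Since $J$ is closed and $(-R,R)$ is open, (4) is preserved under vague limits.

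Let $\nu$ and $G$ be nonnegative measures and $N$ a locally bounded measurable function on an open interval. A pair of continuous functions $(e,H)$ *solves the problem* $(\nu,G,N)$ if, with derivatives in the sense of distributions,

$$\hat\nu:=\nu+e^{(k)}\ge0,\qquad H\ge0,\qquad H=0\text{ on }\operatorname{supp}\hat\nu,\qquad (-1)^kH^{(k)}=eG-N'. \tag{5}$$

An *admissible solution for* $(\nu,N)$ is a solution on $\mathbb R$, with $G$ equal to Lebesgue measure, for which $\|e\|_R=o(a_\nu(R))$ as $R\to\infty$.

Let $\mathcal X$ be the separable Banach space of continuous functions $N$ on $\mathbb R$ with $N(0)=0$ and $N(t)/t\to0$ as $|t|\to\infty$, normed by $\sup_t|N(t)|/(1+|t|)$. The standard two-sided Wiener process $W$ is a random element of $\mathcal X$.

**THEOREM 1.** *Let $k\ge2$ and let $\nu$ be spread.*

(i) *For every $N\in\mathcal X$ there is exactly one admissible solution $(e,H)$ for $(\nu,N)$. It depends continuously on $N$ in the topology of locally uniform convergence.*

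(ii) *Let $N=W$. With probability one, $\operatorname{supp}\hat\nu$ coincides with the set of zeros of $H$, is unbounded in both directions, and does not contain $0$. The vector $Z=(Z_0,\dots,Z_{k-1})$, where $Z_j=e^{(j)}(0)$, has a density on $\mathbb R^k$.*

In case (ii), let $V^-<0<V^+$ be the points of $\operatorname{supp}\hat\nu$ nearest to zero.

**THEOREM 2.** *Suppose that $k\ge2$, that $\theta$ is $k$-convex and satisfies* (2), *that $h_r$ satisfies* (3), *and that* (A1)–(A3) *hold. Then $\{\nu_r\}$ is vaguely relatively compact and its limit points are spread. Along any subsequence for which $\nu_r\to\nu$,*

$$\Big(e_r,\ \big(e_r^{(j)}(0)\big)_{j=0}^{k-1},\ \frac{v_r^--x_0}{h_r},\ \frac{v_r^+-x_0}{h_r}\Big)\xrightarrow{\ \mathcal D\ }(e,\ Z,\ V^-,\ V^+).$$

*Here the limit is formed from the admissible solution for $(\nu,W)$, and the first coordinate carries the topology of locally uniform convergence.*

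The analogue of Wright's growth condition is that, for some $A>0$, some $\alpha>k-1$ and some polynomial $Q$ of degree less than $k$,

$$\theta(x)=Q(x)+A\,\{\operatorname{sgn}(x-x_0)\}^k|x-x_0|^\alpha(1+o(1))\qquad\text{as }x\to x_0. \tag{6}$$

If $\theta^{(k)}(x_0)$ exists and is positive, (6) holds with $\alpha=k$ and $A=\theta^{(k)}(x_0)/k!$. Let $\nu_{k,\alpha}$ be the measure with density $\alpha(\alpha-1)\cdots(\alpha-k+1)|t|^{\alpha-k}$.

**COROLLARY.** *Suppose that $k\ge2$, that $\theta$ is $k$-convex and satisfies* (6), *and that* (A1)–(A3) *hold with $h_r=\{\tau^2/(A^2r)\}^{1/(2\alpha+1)}$. Let $Z$ and $V^\pm$ correspond to $\nu_{k,\alpha}$. Then, jointly for $j=0,\dots,k-1$,*

$$\big\{(r/\tau^2)^{\alpha-j}A^{-(2j+1)}\big\}^{1/(2\alpha+1)}\big(\hat\theta_r^{(j)}(x_0)-\theta^{(j)}(x_0)\big)\xrightarrow{\ \mathcal D\ }Z_j. \tag{7}$$

*If $n_r$ is the number of observations taken between $v_r^-$ and $v_r^+$, then*

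$$\frac{n_r^{1/2}(v_r^+-v_r^-)^j}{\sigma(x_0)}\big(\hat\theta_r^{(j)}(x_0)-\theta^{(j)}(x_0)\big)\xrightarrow{\ \mathcal D\ }(V^+-V^-)^{j+1/2}Z_j. \tag{8}$$

*The limits depend only on $k$, $\alpha$ and $j$.*

PROOF. By (6), $A^{-1}s^{-\alpha}(\theta-Q)(x_0+st)\to(\operatorname{sgn}t)^k|t|^\alpha$ locally uniformly as $s\downarrow0$. The $k$th derivatives are nonnegative measures which converge as distributions, and hence vaguely. That is, $A^{-1}s^{k-1-\alpha}\mu(x_0+s\,\cdot)\to\nu_{k,\alpha}$. This gives (2) and (3). Since $b_r=Ah_r^\alpha$, it also gives $\nu_r\to\nu_{k,\alpha}$. The left side of (7) is $e_r^{(j)}(0)$, and (8) follows because $n_r=rF'(x_0)(v_r^+-v_r^-)+o_p(rh_r)$. ∎

## 3. Localization.

This section is deterministic. We begin by showing that (1) has a minimizer, and that every minimizer solves a problem of the form (5).

Let $z_1<\dots<z_l$ be the distinct observation points. If $l\le k$, polynomials of degree less than $k$ take arbitrary values there, so suppose $l>k$. Modulo such polynomials, the values of a $k$-convex $f$ at these points are described by the vector of their consecutive $k$th divided differences. By Peano's formula this vector is $\int M\,df^{(k)}$, where $M$ is a vector of B-splines. The function $M$ is continuous, has nonnegative entries, is nonzero exactly on $(z_1,z_l)$, and has constant direction on each of $(z_1,z_2]$ and $[z_{l-1},z_l)$. So the attainable vectors form the convex cone generated by the compact set $M([z_2,z_{l-1}])$, whose convex hull omits the origin. This cone is closed, and a minimizer exists.

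Drop the index $r$ from the data, write $w_i=w(x_i)$, and for a constant $\kappa>0$ set

$$H(x)=\frac{\kappa}{(k-1)!}\sum_i w_i\{\hat\theta(x_i)-Y_i\}(x_i-x)_+^{k-1}.$$

Adding a positive multiple of $(\cdot-x)_+^{k-1}$ to $\hat\theta$ preserves $k$-convexity, and so $H(x)\ge0$. For compact $K\subset I$, subtracting a small multiple of $\int_K(\cdot-x)_+^{k-1}\,\hat\theta^{(k)}(dx)$ also preserves it, and so $\int_KH\,d\hat\theta^{(k)}\le0$. Since $H$ is continuous, it vanishes at the knots. Hence $(\hat\theta-\theta,H)$ solves the problem $(\mu,G,N)$ with

$$G=\kappa\sum_iw_i\delta_{x_i},\qquad N'=\kappa\sum_iw_i\xi_i\delta_{x_i}. \tag{9}$$

Relations (5) are preserved by translation. They are also preserved by *rescaling by* $(s,b)$, which replaces $e,H,\nu,G,N$ with

$$\frac{e(s\,\cdot)}{b},\qquad \frac{H(s\,\cdot)}{s^kb},\qquad \frac{s^{k-1}\nu(s\,\cdot)}{b},\qquad \frac{G(s\,\cdot)}{s},\qquad \frac{N(s\,\cdot)}{sb}.$$

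We write $G(t)$ for the distribution function of $G$ normalized by $G(0)=0$, and $\mathcal I$ for integration from zero. In the first lemma, the $n$th terms need only be defined on open intervals which eventually contain each compact subset of $U$.

**LEMMA 1.** *Let $U$ be an open interval. Suppose that nonnegative measures $\nu_n$ converge vaguely to $\nu$ on $U$, that the $e_n$ are continuous, and that $\hat\nu_n=\nu_n+e_n^{(k)}\ge0$.*

(a) *If $\{e_n\}$ is locally uniformly bounded, it has a locally uniformly convergent subsequence. If $e_n\to e$ locally uniformly, then $\hat\nu_n\to\hat\nu=\nu+e^{(k)}$ vaguely, and $e_n^{(j)}(t)\to e^{(j)}(t)$ for $j\le k-1$ at each $t$ which is an atom of neither $\nu$ nor $\hat\nu$.*

(b) *If $\int e_n^2\,dG_n\to0$, where the $G_n$ converge vaguely to a measure charging every open subinterval of $U$, then $e_n\to0$ locally uniformly.*

(c) *Let $U=\mathbb R$ and let $(e_n,H_n)$ solve $(\nu_n,G_n,N_n)$. Suppose that $e_n\to e$, $G_n(t)\to t$ and $N_n\to N$ locally uniformly, and that $\operatorname{supp}\hat\nu$ has at least $k$ points. Then $H_n$ converges locally uniformly to some $H$, and $(e,H)$ solves $(\nu,dt,N)$.*

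PROOF. (a) Integrating against smooth functions of compact support shows that the $\hat\nu_n$ are locally bounded. Pass to a vaguely convergent subsequence, and choose a base point which is an atom of neither limit measure. The distribution functions of $\hat\nu_n-\nu_n$, taken from this point, are locally bounded and converge off the atoms. Their $(k-1)$-fold integrals therefore converge locally uniformly, together with the first $k-2$ derivatives. These integrals differ from $e_n$ by polynomials of degree less than $k$, which are bounded and so converge along a further subsequence. If $e_n\to e$, no passage to subsequences is needed.

(b) Let $\psi_n$ be the $k$-fold integral of $\nu_n$ from a fixed point. The $\psi_n$ are locally uniformly bounded and $f_n=\psi_n+e_n$ is $k$-convex. Every subinterval of $U$ contains points $t_n$ with $e_n(t_n)\to0$. Given a compact interval $K\subset U$, choose such points in each of $k$ disjoint compact intervals to the left of $K$, and in one to the right.

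If the polynomial $q$, of degree less than $k$, interpolates $f_n$ at $z_1,\dots,z_k$, then $(f_n-q)(t)\prod_i(t-z_i)\ge0$, because $k$th divided differences of $f_n$ are nonnegative. Using the $k$ left points bounds $f_n$ below on $K$. Using $k-1$ of them and the right point bounds it above. So (a) applies, and each limit of $\{e_n\}$ has a zero in every compact interval of positive length. Hence each limit is zero.

(c) The functions $T_n(t)=\int_0^te_n\,dG_n-N_n(t)$ converge locally uniformly to $\mathcal Ie-N$. Moreover $(-1)^kH_n=\mathcal I^{k-1}T_n+q_n$ for a polynomial $q_n$ of degree less than $k$. Every point of $\operatorname{supp}\hat\nu$ is a limit of points of $\operatorname{supp}\hat\nu_n$, at which $H_n$ vanishes. Lagrange interpolation at $k$ such sequences, with distinct limits, shows that $q_n$ converges. So $H_n\to H$, and all the relations in (5) pass to the limit. ∎

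For $\eta,R>0$, call a set *$(\eta,R)$-dense* if it meets each of the intervals

$$J_i=\big(R\sinh(i\eta),\ R\sinh((i+1)\eta)\big),\qquad i\in\mathbb Z.$$

These have length about $\eta R$ near the origin and about $\eta|t|$ near a distant point $t$. Given $p>0$, fix a smooth positive function $\chi$ equal to $1$ on $[-2,2]$ and to $|t|^{-2p-2}$ for $|t|\ge3$. The next lemma, an inequality of Caccioppoli type, is the key step.

**LEMMA 2.** *There is an $\eta=\eta(k,p)\in(0,1/(k+1)]$ with the following property. Let $D\in C^k(\mathbb R)$ and $(-1)^kD^{(k)}=u-\varphi$, where $u$ and $\varphi$ are continuous, $u(t)=O(|t|^p)$ as $|t|\to\infty$, and $\varphi$ vanishes outside $[-\eta R,\eta R]$. Suppose that $u^{(k)}$ is locally a signed measure, that the measure $Du^{(k)}$ is nonpositive, and that the zeros of $D$ are $(\eta,R)$-dense. Then*

$$\int\chi(t/R)\,u(t)^2\,dt\le2\int\varphi u\,dt. \tag{10}$$

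*In particular, if $\varphi=0$ then $u=D=0$.*

PROOF. By a change of scale take $R=1$. Let $C$ denote constants depending only on $k$ and $p$, and put $\ell(t)=(1+t^2)^{1/2}$. Choose a smooth $\zeta$ with $0\le\zeta\le1$, equal to $1$ on $[-2,2]$ and to $0$ outside $[-3,3]$. For $L\ge1$ set $\chi_L(t)=\chi(t)\zeta(t/L)$. For $1\le j\le k$, the derivative $\chi_L^{(j)}$ vanishes on $[-2,2]$, and $|\chi_L^{(j)}|\le C\ell^{-2p-2-j}$.

Since $\chi_LD$ is of class $C^k$ and has compact support,

$$0\ge\int\chi_LD\,du^{(k)}=(-1)^k\int(\chi_LD)^{(k)}u\,dt.$$

By Leibniz's rule,

$$\int\chi_Lu^2\le\int\varphi u+\sum_{j=1}^k\binom kj\int\big|\chi_L^{(j)}D^{(k-j)}u\big|. \tag{11}$$

Divide the line into the blocks $K_i=[\sinh(ik\eta),\sinh((i+1)k\eta)]$. On a block $K$ the function $\ell$ varies by a factor of at most $3$, and $|K|\le3k\eta\min_K\ell$. The two blocks adjoining zero lie in $[-2,2]$, so they do not contribute to the sum in (11).

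On every other block $\varphi=0$, so that $|D^{(k)}|=|u|$. Also $D$ has $k$ distinct zeros there. By Rolle's theorem each of $D,\dots,D^{(k-1)}$ has a zero in $K$, and therefore

$$\|D^{(k-j)}\|_{L^2(K)}\le|K|^j\|u\|_{L^2(K)},\qquad j=1,\dots,k.$$

By the Cauchy–Schwarz inequality, $K$ contributes at most $C\eta\int_K\chi u^2$ to the sum in (11).

The integral $\int\chi u^2$ is finite. Add over the blocks, let $L\to\infty$, and take $\eta$ so small that $C\eta\le\frac12$. This gives (10). If $\varphi=0$, then $u=0$, and $D$ is a polynomial with infinitely many zeros. ∎

From now on fix $c$, define $p$ by $2^p=2^{k-1}/c(\frac12)$, and let $\eta=\eta(k,p)$. Taking $J=[-R/4,R/4]$ in (4) gives $a_\nu(R)\le2^pa_\nu(R/2)$. Thus, if (4) holds with $\gamma=\frac12$ at all scales between $R$ and $\lambda R$, where $\lambda\ge1$, then

$$a_\nu(\lambda R)\le(2\lambda)^pa_\nu(R). \tag{12}$$

**LEMMA 3.** *There is an $\varepsilon_0=\varepsilon_0(k,c)>0$ with the following property. If $\nu\in\mathcal S(c)$, $e$ is continuous, $\hat\nu=\nu+e^{(k)}\ge0$, and $\|e\|_R\le\varepsilon_0a_\nu(R)$ for all $R\ge R_0$, then $\operatorname{supp}\hat\nu$ is $(\eta,R_0)$-dense.*

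PROOF. Let $J=(R_0\sinh(i\eta),R_0\sinh((i+1)\eta))$, and let $R$ be the maximum of $R_0\cosh$ on $[i\eta,(i+1)\eta]$. Then $R\ge R_0$, $J\subset[-R,R]$ and $|J|\ge\eta R/3$. Choose a smooth $\zeta$, supported in $J$, with $0\le\zeta\le1$, equal to $1$ on a closed interval of length $\eta R/6$, and with $\int|\zeta^{(k)}|\le C_k(\eta R)^{1-k}$. Then

$$\hat\nu(J)\ge\int\zeta\,d\nu+(-1)^k\int\zeta^{(k)}e\,dt\ge m_\nu(R)\{c(\eta/6)-C_k\eta^{1-k}\varepsilon_0\},$$

which is positive if $\varepsilon_0$ is small. ∎

We record a consequence. Let $(e_1,H_1)$ and $(e_2,H_2)$ be admissible for $(\nu,N_1)$ and $(\nu,N_2)$, where $\nu\in\mathcal S(c)$, and put $u=e_2-e_1$. By (12), $u=O(|t|^p)$. By Lemma 3, the supports of $\hat\nu_1$ and $\hat\nu_2$ are both $(\eta,R)$-dense for all large $R$. Suppose that a continuous function $D$ satisfies

$$D\ge0\text{ on }\operatorname{supp}\hat\nu_1,\qquad D\le0\text{ on }\operatorname{supp}\hat\nu_2. \tag{13}$$

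Then $Du^{(k)}=D\hat\nu_2-D\hat\nu_1\le0$. By the intermediate value theorem, the zeros of $D$ are $(\eta,R)$-dense whenever both supports are.

Now (13) holds for $D=H_2-H_1$. If $N_1=N_2$, then $(-1)^kD^{(k)}=u$, and Lemma 2 gives $u=D=0$. So *admissible solutions are unique*. (The device of playing the two sets of optimality conditions against each other was used for $k=2$ by Groeneboom, Jongbloed and Wellner (2001a).)

The next result takes the place of Wright's localization lemma.

**LEMMA 4.** *Let $\nu\in\mathcal S(c)$, $N\in\mathcal X$ and $L_n\to\infty$. Let $(e_n,H_n)$ solve $(\nu_n,G_n,N_n)$ on a neighborhood of $[-L_n,L_n]$, and write $a_n=a_{\nu_n}$. Suppose that*

(L1) *$\nu_n\to\nu$ vaguely and, for each $\gamma$ and all sufficiently large $n$, $\nu_n$ satisfies* (4) *for $1\le R\le L_n$;*

(L2) $\sup_{|t|\le L_n}\{|G_n(t)-t|+|N_n(t)-N(t)|\}/(1+|t|)\to0$;

(L3) $\|e_n\|_{L_n}/a_n(L_n)\to0$.

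*Then there is an admissible solution for $(\nu,N)$, and $(e_n,H_n)$ converges to it locally uniformly.*

PROOF. Fix $\varepsilon\in(0,\varepsilon_0]$ and define

$$\rho_n=\sup\{R\in[1,L_n]:\ \|e_n\|_R>\varepsilon a_n(R)\},$$

with $\rho_n=1$ if the set is empty. We claim that $\{\rho_n\}$ is bounded.

If it is not, then along a subsequence there are $R_n\in(\rho_n/2,\rho_n]$ with $R_n\to\infty$ and $\|e_n\|_{R_n}>\varepsilon a_n(R_n)$. By (L3) and (12),

$$\varepsilon a_n(R_n)<\|e_n\|_{L_n}\le o(1)\,(2L_n/R_n)^pa_n(R_n),$$

and so $L_n/R_n\to\infty$. Rescale by $(R_n,a_n(R_n))$, and mark the rescaled objects with a star. Then $\nu_n^*((-1,1))=1$, $\|e_n^*\|_1>\varepsilon$, and

$$\|e_n^*\|_R\le\varepsilon\,a_{\nu_n^*}(R)\le\varepsilon(2R)^p\qquad\text{for }2\le R\le L_n/R_n. \tag{14}$$

By (L2), $G_n^*(t)\to t$ locally uniformly. Also $|N_n(t)|\le C(1+|t|)$ on $[-L_n,L_n]$, while $a_n(R_n)\ge R_n^{k-1}a_n(1)\to\infty$. Hence $N_n^*\to0$ locally uniformly.

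By (14) and Lemma 1(a), along a further subsequence $\nu_n^*\to\nu^*$ vaguely and $e_n^*\to e^*$ locally uniformly. Here $\|e^*\|_1\ge\varepsilon$. Since $\nu^*([-1,1])\ge1$, (L1) shows that $\nu^*\in\mathcal S(c)$. From (14), $\|e^*\|_R\le\varepsilon a_{\nu^*}(R)$ for all but countably many $R>2$, and by approximation from below for all $R>2$. By Lemma 3, $\operatorname{supp}\hat\nu^*$ is $(\eta,3)$-dense.

Lemma 1(c) now provides $H^*$ such that $(e^*,H^*)$ solves $(\nu^*,dt,0)$. The zeros of $H^*$ are $(\eta,3)$-dense, and

$$(-1)^k(H^*)^{(k)}=e^*,\qquad H^*(e^*)^{(k)}=H^*\hat\nu^*-H^*\nu^*=-H^*\nu^*\le0.$$

Lemma 2 gives $e^*=0$. This contradicts $\|e^*\|_1\ge\varepsilon$ and proves the claim.

Thus for each small $\varepsilon$ there is an $R_\varepsilon$ such that $\|e_n\|_R\le\varepsilon a_n(R)$ whenever $R_\varepsilon\le R\le L_n$. By Lemma 1(a), every subsequence of $\{e_n\}$ has a further subsequence which converges locally uniformly. Its limit $e$ satisfies $\|e\|_R\le\varepsilon a_\nu(R)$ for $R>R_\varepsilon$, for each small $\varepsilon$. By Lemmas 3 and 1(c), $H_n$ converges along the same subsequence, and the limit pair is admissible. By uniqueness the whole sequence converges. ∎

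## 4. Proofs of the theorems.

PROOF OF THEOREM 1(i). Uniqueness has been shown. Suppose that $N_n\to N$ in $\mathcal X$ and that $(e_n,H_n)$ is admissible for $(\nu,N_n)$. Choose $L_n\ge n$ so large that $\|e_n\|_{L_n}\le a_\nu(L_n)/n$, and apply Lemma 4. It follows that the set of $N$ which have an admissible solution is closed, and that the solution is continuous on this set.

It remains to prove existence for a dense set of $N$, and we take those for which $\varphi=N'$ is smooth with compact support. Let $\psi$ be $k$-convex on $\mathbb R$ with $\psi^{(k)}=\nu$. Let $\psi+e_n$ be a $k$-convex least squares fit, with equal weights, to the values of $\psi+\varphi$ at the points $i/n$, $|i|\le2n^2$. By (9) with $\kappa=1/n$, we obtain a solution of $(\nu,G_n,N_n)$, where $G_n=n^{-1}\sum_i\delta_{i/n}$ and $N_n(t)=\int_0^t\varphi\,dG_n$. Conditions (L1) and (L2) hold with $L_n=n$.

Projection on a closed convex set is a contraction, and so $\int e_n^2\,dG_n\le\int\varphi^2\,dG_n=O(1)$. After rescaling by $(n,a_\nu(n))$ we have $\int(e_n^*)^2dG_n^*\to0$, and $G_n^*$ tends to Lebesgue measure on $(-2,2)$. The rescaled measures $\nu_n^*$ are vaguely relatively compact by (12). Lemma 1(b), applied along subsequences, gives $\|e_n^*\|_1\to0$. This is (L3), and Lemma 4 supplies the solution. ∎

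PROOF OF THEOREM 1(ii). By Lemma 3, $\operatorname{supp}\hat\nu$ is unbounded in both directions. The subsets of $\mathcal X$ considered below are Borel by part (i).

We use a standard decomposition. Let $\Phi_1,\dots,\Phi_l\in\mathcal X$ be linearly independent and have smooth derivatives with compact support. Then $W=\sum\lambda_j\Phi_j+W^\perp$, where $\lambda$ is a nonsingular normal vector independent of $W^\perp$. So a Borel set has Wiener measure zero if it meets every translate of the span of the $\Phi_j$ in a Lebesgue null set.

Let $B\ne0$ be smooth with compact support, and put $\Phi_B=(-1)^{k-1}\{B^{(k-1)}-B^{(k-1)}(0)\}$. Consider the admissible solutions for $N_1$ and for $N_2=N_1+\lambda\Phi_B$, with $\lambda$ real. We claim that

$$\text{if }B=0\text{ on }\operatorname{supp}\hat\nu_1\cup\operatorname{supp}\hat\nu_2,\quad\text{then }H_2=H_1+\lambda B. \tag{15}$$

Indeed, $D=H_2-H_1-\lambda B$ satisfies (13) and $(-1)^kD^{(k)}=e_2-e_1$, and so $D=0$ by Lemma 2.

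*The zeros of $H$.* For a bounded open interval $J$, let $E_J$ be the set of $N$ for which $\hat\nu(J)=0$ and $H$ has a zero in $J$. Take $B$ positive on $J$ and zero elsewhere. By (15), $N$ and $N+\lambda\Phi_B$ cannot both belong to $E_J$ if $\lambda>0$. So $E_J$ meets each line parallel to $\Phi_B$ at most once, and $P\{W\in E_J\}=0$. Letting $J$ run over intervals with rational endpoints shows that $\{H=0\}=\operatorname{supp}\hat\nu$ almost surely.

*The origin.* By (5), $H$ is of class $C^{k-1}$. If $H(0)=\dots=H^{(k-1)}(0)=0$, then $(-1)^kH=\mathcal I^ke-\mathcal I^{k-1}W$. Since $H\ge0$, this implies

$$\limsup_{t\downarrow0}\ (-1)^kt^{-(k-1/2)}\,\mathcal I^{k-1}W(t)\le0.$$

The variable under the limit sign has a nondegenerate centered normal law which does not depend on $t$. So its upper limit is at least $1$ with positive probability, and then with probability one by Blumenthal's zero-one law. Hence, almost surely, one of $H(0),\dots,H^{(k-1)}(0)$ is nonzero. By Taylor's theorem, either $H(0)>0$ or the origin is an isolated zero of $H$.

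Let $E_\delta$ be the set of $N$ for which $H(0)=0$ and $H$ has no other zero in $[-\delta,\delta]$. Take $B$ supported in $(-\delta,\delta)$ with $B(0)=0$ and $B'(0)=1$. If $N$ and $N+\lambda\Phi_B$ both belong to $E_\delta$, then (15) applies. Both $H_1$ and $H_2$ have a minimum at zero, and so $\lambda=H_2'(0)-H_1'(0)=0$. Thus each $E_\delta$ is null, and $H(0)>0$ almost surely.

*The law of $Z$.* Take rational $\delta,R>0$ with $\delta\le\eta R$. Let $E$ be the set of $N$ for which $\operatorname{supp}\hat\nu$ is $(\eta,R)$-dense and misses $[-\delta,\delta]$. These countably many sets cover almost every path. Choose smooth $\varphi_0,\dots,\varphi_{k-1}$, supported in $(-\delta,\delta)$, such that $\int\varphi_jq=q^{(j)}(0)$ for all polynomials $q$ of degree less than $k$.

For $\lambda\in\mathbb R^k$ put $\varphi=\sum\lambda_j\varphi_j$, and suppose that $N_1$ and $N_2=N_1+\mathcal I\varphi$ both belong to $E$. Let $u=e_2-e_1$ and $D=H_2-H_1$, so that $(-1)^kD^{(k)}=u-\varphi$. On $(-\delta,\delta)$ the function $u$ is a polynomial of degree less than $k$. Hence (13) and (10) give

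$$\Delta^2:=\int_{-2R}^{2R}u^2\le2\int\varphi u=2\,\lambda\cdot\{Z(N_2)-Z(N_1)\}. \tag{16}$$

On $[\eta R,2R]$ we have $|D^{(k)}|=|u|$, and $D$ has $k$ zeros there, one in each of $J_1,\dots,J_k$. So $|D^{(j)}(\eta R)|\le C\Delta$ for $j<k$, where $C$ now depends only on $k$, $\eta$ and $R$. The same is true at $-\eta R$. Multiply $(-1)^kD^{(k)}=u-\varphi$ by $t^j/j!$ and integrate by parts over $[-\eta R,\eta R]$. This gives $|\lambda_j|\le C\Delta$. Together with (16),

$$|\lambda|\le C\,|Z(N_2)-Z(N_1)|.$$

Thus $Z$ has a Lipschitz inverse on the intersection of $E$ with any translate of the span of the $\mathcal I\varphi_j$. If the Borel set $\Lambda\subset\mathbb R^k$ is Lebesgue null, then $E\cap\{Z\in\Lambda\}$ meets each such translate in a null set. Consequently $P\{Z\in\Lambda\}=0$. ∎

PROOF OF THEOREM 2. Take $x_0=0$. We first show consistency. Let $\langle f,g\rangle=r^{-1}\sum w_if(x_i)g(x_i)$, with norm $|\cdot|_r$, and let $\Gamma_r$ be the supremum of $|\langle\xi,f\rangle|$ over $k$-convex $f$ with $|f|_r\le1$. Such an $f$ has at most $k$ monotone pieces. Hence its truncation $f_M$ at $\pm M$ has total variation at most $2kM$. By summation by parts and Kolmogorov's inequality,

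$$|\langle\xi,f_M\rangle|\le(2k+1)M\,r^{-1}\max_l\Big|\sum_{i\le l}w_i\xi_i\Big|=O_p(Mr^{-1/2}).$$

By the Cauchy–Schwarz and Chebyshev inequalities,

$$|\langle\xi,f-f_M\rangle|^2\le r^{-1}\sum_{|f(x_i)|>M}w_i\xi_i^2\le M^{-1}+r^{-1}\sum_iw_i\xi_i^21\{\xi_i^2>M\}.$$

Neither bound depends on $f$, and (A1) shows that $\Gamma_r\to0$ in probability. The projection inequality gives

$$|\hat\theta_r-\theta|_r^2\le\langle\xi,\hat\theta_r-\theta\rangle\le\Gamma_r\big(|\hat\theta_r-\theta|_r+2|\theta|_r\big),$$

and so $|\hat\theta_r-\theta|_r\to0$ in probability. Apply Lemma 1(b) along almost surely convergent subsequences, on a neighborhood in which $F'>0$. We obtain a $\delta_0>0$ such that $\|\hat\theta_r-\theta\|_{\delta_0}\to0$ in probability.

We may therefore choose $\delta_r\to0$ so slowly that $L_r=\delta_r/h_r\to\infty$ and

$$\frac{\|e_r\|_{L_r}}{a_{\nu_r}(L_r)}=\frac{\|\hat\theta_r-\theta\|_{\delta_r}}{\delta_r^{k-1}m(\delta_r)}\to0\quad\text{in probability.} \tag{17}$$

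Next we consider $\nu_r$. For each $\gamma$ there is a finite family of intervals of positive length such that every subinterval of $[-1,1]$ of length $\gamma$ contains one of them. So (2) yields a $c(\gamma)>0$ for which $\mu$ satisfies (4) at all sufficiently small scales. Hence, for large $r$, $\nu_r$ satisfies (4) for all $0<R\le L_r$. By (3), $m_{\nu_r}(1)$ is bounded away from $0$ and $\infty$. It follows from (12) that $\{\nu_r\}$ is relatively compact, and its limit points lie in $\mathcal S(c)$. Along a subsequence with $\nu_r\to\nu$, condition (L1) holds.

Take $\kappa=\{rw(0)F'(0)\}^{-1}$ and $N(0)=0$ in (9), and rescale by $(h_r,b_r)$. This gives a solution $(e_r,H_r)$ of a problem $(\nu_r,G_r,N_r)$. By (A2), (A3) and $\delta_r\to0$,

$$\sup_{|t|\le L_r}|G_r(t)-t|/(1+|t|)\to0. \tag{18}$$

The process $N_r$ has independent centered increments, and $b_r$ was chosen so that $\operatorname{Var}N_r(t)\to|t|$. By (3), $rh_r\to\infty$, and so (A1) gives Lindeberg's condition. By the invariance principle, $N_r$ converges in distribution to $W$ on bounded intervals. Doob's inequality and (18) give

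$$E\|N_r\|_R^2\le CR,\qquad1\le R\le L_r. \tag{19}$$

Let $\bar N_r$ agree with $N_r$ on $[-L_r,L_r]$ and keep its endpoint values beyond. Summing (19) over dyadic ranges gives

$$E\sup_{|t|\ge R}\bar N_r(t)^2/t^2\le4C/R,\qquad R\ge1.$$

Hence $\bar N_r(t)/(1+|t|)$ converges in distribution, in the Skorokhod space on $[-\infty,\infty]$, to the continuous process $W(t)/(1+|t|)$.

By Skorokhod's representation theorem, the samples may be placed on one probability space so that this convergence holds uniformly with probability one, and so that (17) and (18) hold with probability one. Then Lemma 4 applies at almost every sample point, and $(e_r,H_r)$ converges locally uniformly to the admissible solution $(e,H)$ for $(\nu,W)$.

Neither $\nu$ nor, by Theorem 1(ii), $\hat\nu$ has an atom at zero. So $e_r^{(j)}(0)\to Z_j$ for $j\le k-1$ by Lemma 1(a). Since $\hat\nu_r\to\hat\nu$ vaguely, there are points of $\operatorname{supp}\hat\nu_r$ tending to $V^-$ and to $V^+$. Since $H>0$ on $(V^-,V^+)$, each compact subset of this interval is eventually free of zeros of $H_r$, and hence of points of $\operatorname{supp}\hat\nu_r$. Therefore $v_r^\pm/h_r\to V^\pm$. ∎

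## 5. Density estimates.

A function $g$ on $(0,\infty)$ is *$k$-monotone* if $(-1)^jg^{(j)}$ is nonnegative, nonincreasing and convex for $j=0,\dots,k-2$. Then $\theta=(-1)^kg$ is $k$-convex. Let $F_r$ now be the empirical distribution function of a sample of size $r$ from a bounded $k$-monotone density $g$, with distribution function $F$. The least squares estimator minimizes $\frac12\int f^2-\int f\,dF_r$ over $k$-monotone functions. The maximum likelihood estimator maximizes $\int\log f\,dF_r$ over $k$-monotone densities.

We use the following results of Balabdaoui and Wellner (2010), which are summarized in Section 2 of their 2007 paper and do not depend on their conjecture. Each estimator $\hat g_r$ exists, is a spline of degree $k-1$, and converges to $g$ almost surely, uniformly on $[\delta,\infty)$ for each $\delta>0$. Moreover, the function

$$H(x)=\int_0^x\frac{(x-y)^{k-1}}{(k-1)!}\,\Pi_r(dy)$$

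is nonnegative and vanishes at the knots of $\hat g_r$. Here $\Pi_r=\hat g_r\,dy-dF_r$ for least squares, and $\Pi_r$ is any positive multiple of $dy-dF_r/\hat g_r$ for maximum likelihood.

**THEOREM 3.** *Let $k\ge2$, let $g$ be a bounded $k$-monotone density, and let $x_0>0$ and $g(x_0)>0$. Let $\hat g_r$ be either estimator, and set $\theta=(-1)^kg$, $\hat\theta_r=(-1)^k\hat g_r$ and $\tau^2=g(x_0)$. If* (2) *and* (3) *hold, then so do the conclusions of Theorem* 2. *If* (6) *holds, then so does* (7).

PROOF. We have $H^{(k)}=\Pi_r$. For least squares, it follows that $(\hat\theta_r-\theta,H)$ solves $(\mu,G,N)$ with $G=dx$ and $N'=(-1)^kd(F_r-F)$. For maximum likelihood, take the multiple to be $g(x_0)$ and use, near $x_0$, the identity

$$dx-\frac{dF_r}{\hat g_r}=(\hat g_r-g)\frac{dF_r}{g\hat g_r}-\frac{d(F_r-F)}{g}.$$

This gives a solution with

$$G=\frac{g(x_0)}{g\hat g_r}\,dF_r,\qquad N'=(-1)^k\frac{g(x_0)}{g}\,d(F_r-F).$$

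Translate $x_0$ to the origin and rescale by $(h_r,b_r)$ as before. Consistency gives (17). By (3), $h_r$ is at least a constant times $r^{-1/(2k-1)}$. So $\sup|F_r-F|=O_p(r^{-1/2})=o_p(h_r)$, and with consistency this gives (18) in probability.

In both cases $N_r$ is a local empirical process whose weight function is deterministic, continuous, and of absolute value one at $x_0$. Since $h_r\to0$ and $rh_r\to\infty$, it converges in distribution to $W$ on bounded intervals. Symmetrization, followed by Doob's inequality conditionally on the sample, gives (19). The rest of the proof of Theorem 2, and the derivation of (7) from it, used only these facts. ∎

## 6. Comments.

For $\alpha=k$, Theorem 3 gives the rates and the constants in Theorem 3.2 of Balabdaoui and Wellner (2007). It also settles their gap problem. Indeed, $\operatorname{supp}\hat\nu$ is infinite on both sides of zero, and so the vague convergence in the proof places any fixed number of successive knots on either side of $x_0$ within $O_p(r^{-1/(2k+1)})$ of it. We have not proved their interpolation conjecture; the argument does not need it. Our $H$ is the difference between their envelope process and their integrated data process. We single it out by the growth of $e$, in place of their condition at infinity. For $k=\alpha=2$, $H$ is, up to scale, the gap between the invelope of Groeneboom, Jongbloed and Wellner (2001a) and the process beneath it. If one sets $k=1$, relations (5) describe the greatest convex minorant in Wright's theorem.

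As in the monotone case, the weight function does not appear in the limit. Wright noted that his design condition fails for random observation points when $\alpha\le\frac12$. There is no such exception here, because $h_r$ is at least a constant times $r^{-1/3}$. If the observation points are a random sample from an $F$ with a continuous positive derivative near $x_0$, then (A3) holds almost surely. Theorem 2 may then be applied conditionally whenever (A1) and (A2) hold for almost every design.

Statement (8) extends to all orders the pivotal limits found for convex regression by Deng, Han and Sen (2023). It removes $A$ and $F'(x_0)$ from the problem, but not $\alpha$. Something can be said for unknown $\alpha$ as well. The map

$$(e(t),H(t),W(t))\mapsto\big((-1)^ke(-t),\ H(-t),\ (-1)^{k+1}W(-t)\big)$$

preserves (5) when $\nu=\nu_{k,\alpha}$. By uniqueness, $Z_j$ is symmetric whenever $k-j$ is odd. Since $Z_j$ has a density, under the hypotheses of the corollary $P\{\hat\theta_r^{(j)}(x_0)\le\theta^{(j)}(x_0)\}\to\frac12$ for these $j$. The range of $l$ independent estimates of this kind therefore covers $\theta^{(j)}(x_0)$ with probability tending to $1-2^{1-l}$, whatever the value of $\alpha$. Mallick, Sarkar and Kuchibhotla (2023) used symmetry in this way for $k=1$.

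Finally, condition (2) allows (6) to be modified by a slowly varying factor and by different positive constants on the two sides of $x_0$. It does not allow different exponents on the two sides, an atom of $\theta^{(k)}$ at $x_0$, or a function which is a polynomial of degree less than $k$ on one side. In those cases the knots supplied by Lemma 3 are missing on at least one side, and our results do not apply.

## REFERENCES

[1] AVELLANEDA, M. and LIN, F.-H. (1987). Compactness methods in the theory of homogenization. *Comm. Pure Appl. Math.* **40** 803–847.

[2] BALABDAOUI, F., RUFIBACH, K. and WELLNER, J. A. (2009). Limit distribution theory for maximum likelihood estimation of a log-concave density. *Ann. Statist.* **37** 1299–1331.

[3] BALABDAOUI, F. and WELLNER, J. A. (2007). Estimation of a $k$-monotone density: limit distribution theory and the spline connection. *Ann. Statist.* **35** 2536–2564.

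[4] BALABDAOUI, F. and WELLNER, J. A. (2010). Estimation of a $k$-monotone density: characterizations, consistency and minimax lower bounds. *Statist. Neerlandica* **64** 45–70.

[5] BRUNK, H. D. (1970). Estimation of isotonic regression. *Nonparametric Techniques in Statistical Inference* 177–195. Cambridge Univ. Press.

[6] CATOR, E. (2011). Adaptivity and optimality of the monotone least-squares estimator. *Bernoulli* **17** 714–735.

[7] CHEN, Y. and WELLNER, J. A. (2016). On convex least squares estimation when the truth is linear. *Electron. J. Statist.* **10** 171–209.

[8] DENG, H., HAN, Q. and SEN, B. (2023). Inference for local parameters in convexity constrained models. *J. Amer. Statist. Assoc.* **118** 2721–2735.

[9] GHOSAL, P. and SEN, B. (2017). On univariate convex regression. *Sankhyā* (A) **79** 215–253.

[10] GROENEBOOM, P., JONGBLOED, G. and WELLNER, J. A. (2001a). A canonical process for estimation of convex functions: the "invelope" of integrated Brownian motion $+t^4$. *Ann. Statist.* **29** 1620–1652.

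[11] GROENEBOOM, P., JONGBLOED, G. and WELLNER, J. A. (2001b). Estimation of a convex function: characterizations and asymptotic theory. *Ann. Statist.* **29** 1653–1698.

[12] LEURGANS, S. (1982). Asymptotic distributions of slope-of-greatest-convex-minorant estimators. *Ann. Statist.* **10** 287–296.

[13] MALLICK, S., SARKAR, S. and KUCHIBHOTLA, A. K. (2023). Generalized asymptotic limit theory and inference for isotonic regression. arXiv:2310.20058.

[14] MAMMEN, E. (1991). Nonparametric regression under qualitative smoothness assumptions. *Ann. Statist.* **19** 741–759.

[15] SIMON, L. (1997). Schauder estimates by scaling. *Calc. Var. Partial Differential Equations* **5** 391–407.

[16] WRIGHT, F. T. (1981). The asymptotic behavior of monotone regression estimates. *Ann. Statist.* **9** 443–448.
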